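# Ranking and Contextual Selection with Any Voting Classifier

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ranking and contextual selection makes online decisions by classifying a new covariate against $m$ off-line ranking-and-selection results, and it bounds the optimality gap by an order statistic of leave-one-out gaps. This assessment has been justified only for nearest neighbor classifiers. We justify it for every *voting classifier*, meaning that an added design point can change a decision only to its own selection. For an i.i.d. design with exact selections and gaps, the $j$th largest leave-one-out gap is exceeded with predesign probability at most $2j/(m+1)$. Thus 39 design points give 95% coverage, whatever the number of decisions or voters. A finite-sample version holds for estimated gaps under a condition on the estimates. The worst-case factor tends to two when $j\ll m^{2/3}$ and to one when $j\gg m^{2/3}$. In contrast, for local-average metamodels with a prior term, the best factor valid for all $m$ is $2^{p+o(p)}$, where $p$ is the number of decisions.

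**Keywords:** simulation • ranking and selection • jackknife • distribution-free inference

## 1. Introduction

A simulation model is often too slow to optimize between the moment a covariate is observed and the moment a decision is due. Ranking and selection (R&S) with covariates therefore runs the experiments in advance and stores a rule that maps covariates to decisions. Whoever uses the rule needs to know how far its decisions may fall short of the best.

There are two main ways to build such a rule. One can average simulation outputs into a metamodel for each decision and then optimize. Alternatively, one can optimize at each design point and then classify. Keslin et al. (2025) take the second route, which they call ranking and contextual selection (R&CS). They show that the design points that build a nearest neighbor (NN) classifier can also assess it, with no model for the means. A design of size $m\ge 2/\alpha-1$ suffices for confidence $1-\alpha$.

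The NN classifier has a drawback, because it passes every R&S error on to all nearby covariates. Pooling several design points is the natural remedy. However, Keslin et al. report that their extension to $k$ neighbors multiplies the design size by $k$. They also doubt that their guarantees extend to other classifiers, at least by their methods.

We show that the guarantee does not depend on locality. It follows from a monotonicity property shared by weighted votes, kernel rules, convex hull rules, and a multiclass form of the $k$-nearest neighbor rule. All of them can be assessed with the design size that NN requires, and we locate the threshold beyond which the factor of two in that size disappears. We also show that the two routes differ sharply. For local-average metamodels, the corresponding worst-case factor is exponential in the number of decisions.

Section 2 gives notation and earlier work, and Section 3 describes the procedure. Section 4 contains the coverage theory, and Section 5 examines two families of rules outside our class. Section 6 is a discussion. The longer proofs are in the Electronic Companion at the end.

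## 2. Background

There are $p\ge2$ decisions and a covariate $X\sim\mathcal F$. Decision $c$ has mean performance $\mu_c(x)$ and optimality gap
$$\Delta(c,x)=\max_b\mu_b(x)-\mu_c(x).$$

Running an R&S procedure at $X$ produces a *record* $Z=(X,R,G)$. Here $R$ is the selected decision, or *label*, and $G=(G(1),\dots,G(p))$ is a vector of recorded gaps. With exact information, $R$ is optimal and $G(c)=\Delta(c,X)$. With sample means $\bar Y(c)$, the label maximizes $\bar Y$ and $G(c)=\bar Y(R)-\bar Y(c)$. A record may also store other information.

A *database* $D$ is a finite multiset of records. We write $D+z$ for adding a record and $D-i$ for deleting record $i$. A *classifier* is a measurable map $J(x;D)\in\{1,\dots,p\}$ defined for all databases. The leave-one-out *score* of record $i$ is
$$s_i(D)=G_i\big(J(X_i;D-i)\big),$$
and $B_j(D)$ denotes the $j$th largest score.

Let $D_m=\{Z_1,\dots,Z_m\}$ and $n=m+1$. Let $Z_n$ be the record that would be produced at the future covariate. For $1\le j\le m$, we study the miscoverage
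$$\varepsilon_{m,j}=\Pr\{G_n(J(X_n;D_m))>B_j(D_m)\}.\tag{1}$$
This is a *predesign* probability, because it averages over the database as well as the future covariate.

The closest result is Theorem 2 of Keslin et al. (2025). For NN with known gaps, it gives $\varepsilon_{m,1}\le 2/n$, and it permits a rank $j$ with $j/m\to\alpha$ in large designs. Their treatment of estimated gaps is asymptotic in the number of replications. Shen et al. (2021) guarantee a prespecified gap when the means are linear.

In statistics, $B_j$ is a *jackknife* bound. Barber et al. (2021) show that the jackknife can have zero coverage. Their jackknife+ has coverage $1-2\alpha$ for every symmetric algorithm, but it is built around the leave-one-out predictions instead of the one that is deployed. For the ordinary jackknife they assume stability, which for $k$ neighbors adds $2\sqrt{k/m}$ to the miscoverage. At $m=39$ this term exceeds $0.3$ even for $k=1$. Steinberger and Leeb (2023) and Amann et al. (2023) also rely on stability.

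A related literature estimates the error *rate* of local and kernel rules (Rogers and Wagner 1978, Devroye and Wagner 1979, Bax et al. 2019). Conformal prediction (Vovk et al. 2005) handles general algorithms, but it either withholds data or refits for each new covariate and candidate response.

For the unmodified bound $B_j$, under Assumptions 1 and 2 below, we establish the following:

i. Every voting classifier satisfies $\varepsilon_{m,j}\le\min\{2j,\ j+5j^{1/4}n^{1/2}\}/n$.

ii. The worst case of $n\varepsilon_{m,j}/j$ over voting classifiers passes from two to one at $j\asymp m^{2/3}$.

iii. With a one-sided accuracy condition on the recorded gaps, true gaps are covered at finite numbers of replications.

iv. Local-average metamodels need a factor exponential in $p$. Ordinary $k$-neighbor plurality with three decisions can need a factor proportional to $k$.

## 3. R&CS Voting Procedure

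**Definition 1.** A classifier is a *voting classifier* if, for every $x$, every database $D$, and every record $z$ with label $c$,
$$J(x;D+z)\in\{J(x;D),\,c\}.\tag{2}$$

Condition (2) is a form of the participation axiom in social choice (Moulin 1988). It places no limit on how many decisions one record can change, or on how many records can affect one decision.

A large family of examples has the form
$$J(x;D)=\arg\max_c T_c(x;\text{records of }D\text{ with label }c),$$
where $T_c$ never decreases when a record is added and ties are broken in a fixed order. Adding a record with label $c$ can raise only $T_c$, so (2) holds. The family includes these rules:

- **Weighted votes.** Take $T_c=\sum_{i:R_i=c}w(x,Z_i)$ for any fixed $w\ge0$. This covers kernels of any bandwidth and weights that reflect the margin of each R&S selection.
- **The $r$-vote rule.** Visit the design points in order of distance from $x$ and return the first label seen $r$ times (compare Patrick and Fischer 1970). Formally, $T_c=-(d_{c,r},\dots,d_{c,1})$ in lexicographic order, where $d_{c,l}$ is the distance to the $l$th nearest record with label $c$, or $\infty$ if there is none. Distance ties are broken by random tags stored in the records. For $r=1$ this is NN, and for $p=2$ it is the majority vote of $2r-1$ neighbors.
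- **The nearest convex hull.** Take $T_c$ to be minus the distance from $x$ to the convex hull of the covariates labeled $c$.

The weights, the metric, and $r$ may depend on $\mathcal F$ or on an independent pilot study. They may not be tuned on the database.

> **Off-line setup**
> 1. Fix a voting classifier $J$ and a design size with $m+1\ge2/\alpha$.
> 2. Draw $m$ i.i.d. covariates from $\mathcal F$ and run independent R&S experiments to obtain $D_m$.
> 3. Report $B_j(D_m)$ with $j=\lfloor\alpha(m+1)/2\rfloor$.
>
> **Online classification**
> 1. On observing $X$, return $J(X;D_m)$.

The procedure raises three questions. Does the bound cover? Is halving $\alpha$ necessary? What adjustment do estimated gaps require? The next section answers them in that order.

## 4. Supporting Theory

We use two assumptions throughout.

**Assumption 1 (Design Independence).** *The records $Z_1,\dots,Z_n$ are i.i.d.*

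**Assumption 2 (Recorded Gaps).** *Every record has $G\ge0$ and $G(R)=0$.*

Both kinds of record described in Section 2 satisfy Assumption 2.

### 4.1. Finite-Sample Coverage

Let $S=D_m+Z_n$, $b_i=J(X_i;S-i)$, and $s_i=s_i(S)$. Define the set of *uncovered* records by
$$\mathcal K=\{t:\ s_t>B_j(S-t)\}.$$
As in the counting argument of Barber et al. (2021), exchangeability gives
$$\varepsilon_{m,j}=\Pr\{n\in\mathcal K\}=\mathrm E|\mathcal K|/n.\tag{3}$$
If $t\in\mathcal K$, then at most $j-1$ scores in $S-t$ are as large as $s_t$. Moreover $s_t>0$, so $b_t\ne R_t$.

**Theorem 1.** *Under Assumptions 1 and 2, every voting classifier satisfies*
$$\varepsilon_{m,j}\le\frac{2j}{m+1},\qquad 1\le j\le m.$$

**Proof.** By (2), for $i\ne t$,
$$b_i\ne R_t\quad\Longrightarrow\quad J(X_i;S-i-t)=b_i.\tag{4}$$
Suppose $\mathcal K$ is nonempty. Let $t$ be a member with the smallest score, and put $c=R_t$. Split $\mathcal K$ into
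$$\mathcal K_1=\{i\in\mathcal K:b_i\ne c\},\qquad \mathcal K_2=\{i\in\mathcal K:b_i=c\}.$$

We have $t\in\mathcal K_1$. By (4), the other members of $\mathcal K_1$ keep their scores when $t$ is deleted, and those scores are at least $s_t$. Hence $|\mathcal K_1|\le j$.

If $\mathcal K_2$ is nonempty, let $t'$ be a member of it with the smallest score. Then $R_{t'}\ne b_{t'}=c$. By (4), the other members of $\mathcal K_2$ keep their scores when $t'$ is deleted. Hence $|\mathcal K_2|\le j$.

Therefore $|\mathcal K|\le2j$ for every realization, and (3) completes the proof. □

The design size $m+1\ge2/\alpha$ cannot be reduced uniformly in $p$, even for NN. To see this, fix $m\ge2$ and let $X$ be uniform on $\{1,\dots,p\}$. Let decision $x$ be optimal at $x$, and let $\Delta(c,x)=1/|x-c|$ for $c\ne x$. As $p\to\infty$, the pairwise distances in $S$ are positive and distinct with probability tending to one. Both members of the closest pair are then uncovered for $j=1$, so $\varepsilon_{m,1}\to2/n$.

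### 4.2. When the Factor of Two Is Needed

A classifier that ignores the database has miscoverage $j/n$ when its scores are continuous. The next result shows that voting classifiers lose little against this benchmark when $j$ is large.

**Theorem 2.** *Under Assumptions 1 and 2, every voting classifier satisfies*
$$\varepsilon_{m,j}\le\frac{j+5\,j^{1/4}n^{1/2}}{n},\qquad 1\le j\le m.$$

The proof is in EC.1. For fixed $\alpha$, it follows that one may use a rank with $j/m\to\alpha$, uniformly over voting classifiers and over $p$.

Let $\varepsilon^*_{m,j,p}$ be the supremum of $\varepsilon_{m,j}$ over all voting classifiers and record distributions with $p$ decisions that satisfy Assumptions 1 and 2.

**Theorem 3.** *Let $m\to\infty$, with $1\le j\le m$ and $p\ge2$ allowed to depend on $m$. Then*
$$\frac{\varepsilon^*_{m,j,p}}{j/n}\longrightarrow\begin{cases}2,&\text{if } j/m^{2/3}\to0,\\ 1,&\text{if } j/m^{2/3}\to\infty.\end{cases}$$

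The proof is in EC.2. The lower bounds use only two decisions and exact information.

### 4.3. Coverage with Estimated Gaps

So far we have bounded the gap that would be *recorded* at the future covariate. A one-sided condition transfers the bound to the true gap.

**Assumption 3 (Gap Accuracy).** *There are constants $\delta_R\ge0$ and $\alpha_R<1$ such that, for all $x$ and $c$,*
$$\Pr\{\Delta(c,x)\le G(c)+\delta_R\mid X=x\}\ge1-\alpha_R.$$

**Corollary 1.** *Under Assumptions 1–3, every voting classifier satisfies*
$$\Pr\{\Delta(J(X_n;D_m),X_n)>B_j(D_m)+\delta_R\}\le\frac{\min\{2j,\ j+5j^{1/4}n^{1/2}\}}{(1-\alpha_R)\,n}.$$

**Proof.** The event on the left is determined by $(D_m,X_n)$. When it occurs, Assumption 3 gives the event in (1) conditional probability at least $1-\alpha_R$. Now apply Theorems 1 and 2. □

Suppose, for example, that the numbers of replications are fixed and the outputs are jointly normal, with arbitrary variances and correlations across decisions. If $c^*$ is optimal at $x$, then $G(c)\ge\bar Y(c^*)-\bar Y(c)$, and the right side has median $\Delta(c,x)$. Assumption 3 therefore holds with $\delta_R=0$ and $\alpha_R=1/2$. With $m=79$, the largest plug-in score covers the true gap with probability at least 0.95, even with one replication per decision.

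Assumption 3 also holds for procedures that deliver level $1-\alpha_R$ multiple comparisons with the best with allowance $\delta_R$. Those of Nelson and Matejcik (1995) do so under their distributional conditions. With $\alpha_R=0.05$, the bound $B_1+\delta_R$ has 95% coverage at $m=42$.

## 5. Illustrations Outside the Voting Class

### 5.1. Metamodels

A *local-average metamodel* makes the decision
$$J(x;D)=\arg\max_c\Big\{a_c(x)+\sum_{i\in D}w(x,X_i)\bar Y_i(c)\Big\},\tag{5}$$
where $w\ge0$ and $a_c$ are fixed and ties are broken in a fixed order. Normalizing the weights does not affect the maximizer. Thus (5) covers kernel and histogram regression, optionally shrunk toward a prior guess. The recorded gaps are $G_i(c)=\max_b\bar Y_i(b)-\bar Y_i(c)$.

**Theorem 4.** *Under Assumption 1, every rule of the form (5) satisfies*
$$\varepsilon_{m,j}\le p\,(2^{p-1}-1)\,\frac jn.$$
*Conversely, fix $p\ge4$ and $\eta>0$. For all sufficiently large $m$, there are a noise-free problem and a rule of the form (5) for which*
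$$\varepsilon_{m,1}\ge\frac1n\left[\binom{p-3}{\lfloor (p-3)/2\rfloor}-\eta\right].$$

**Proof of the upper bound.** Give each $t\in\mathcal K$ the type $(b_t,U_t)$, where $U_t=\{c:\bar Y_t(c)>\bar Y_t(b_t)\}$. This set is nonempty and omits $b_t$, so there are at most $p(2^{p-1}-1)$ types.

Let $i$ and $t$ both have type $(b,U)$. If deleting $t$ changes the decision at $X_i$ from $b$ to $b'$, then $\bar Y_t(b)>\bar Y_t(b')$. Hence $b'\notin U$, and the score of $i$ does not decrease. Deleting the lowest-scoring member of a type therefore shows that the type has at most $j$ members. Now apply (3). □

The lower bound is proved in EC.3. Metamodels can thus be assessed without conditions on the weights, but the best factor valid for all $m$ is $2^{p+o(p)}$. For voting classifiers it is two.

### 5.2. Plurality Among $k$ Neighbors

With three or more decisions, ordinary plurality among $k$ neighbors violates (2). A new record displaces the $k$th neighbor, which can hand the vote to a third label. This violation has a real cost.

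**Proposition 1.** *Let $p=3$ and $k=3r-1$, and break vote ties in favor of the smallest label. For every $\eta>0$ and all sufficiently large $m$, there is a noise-free problem with i.i.d. scalar covariates for which $k$-neighbor plurality has $\varepsilon_{m,1}\ge(r+1-\eta)/n$.*

The proof is in EC.3. Growth of the design size in proportion to $k$, as reported by Keslin et al. (2025), is therefore unavoidable for this rule in the worst case as $\alpha\to0$. Switching to the $r$-vote rule removes it.

## 6. Discussion

Leave-one-out assessment in R&CS works because a design point can pull a decision only toward its own selection. An analyst can therefore pool many R&S results, use every design point for both classification and assessment, and keep the design size required for NN.

The results have limits. The guarantees are predesign statements and are not conditional on the realized database. The lower bounds use constructed problems, and we make no empirical claim about typical ones. Theorem 2 improves on Theorem 1 only for very large designs. For NN itself, the rank prescribed by Keslin et al. (2025) is less conservative than ours in large designs.

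Two questions remain open. We do not know the worst-case factor when $j/m^{2/3}$ has a finite positive limit. We also do not know whether the error term in Theorem 2 has the best order above that threshold.

## Electronic Companion

### EC.1. Proof of Theorem 2

If $j+u$ records are uncovered, deleting them one at a time must remove on the order of $u^2$ large scores in total. We bound this total by monotonicity. The difficulty is that the threshold for "large" depends on the data.

Write $D=D_m$ and $\pi_c=\Pr\{R=c\}$, and let $N_c$ count the records of $S$ with label $c$. If some $\pi_c=1$, then $\mathcal K_2$ is empty in the proof of Theorem 1, so $|\mathcal K|\le j$. We may therefore assume that all $\pi_c<1$, and we put $\rho_c=\pi_c/(1-\pi_c)$. Sums run over labels with $\pi_c>0$.

The following lemma adapts the standard influence bound for monotone functions (O'Donnell 2014) to a fixed sample size.

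**Lemma EC.1.** *Let $\phi$ be a bounded function of databases, and let $\nabla\phi=\phi(S)-\phi(D)$. Then*
$$\mathrm E[\nabla\phi\,\mathbf 1\{R_n=c\}]\le\sqrt{\rho_c\,\mathrm E[\phi(S)^2]/n}+\rho_c\,\mathrm E[\nabla\phi\,\mathbf 1\{R_n\ne c\}].$$

**Proof.** Use the independence of $D$ and $R_n$, then exchangeability, then the Cauchy–Schwarz inequality:
$$\mathrm E[\nabla\phi\,(\mathbf 1\{R_n=c\}-\pi_c)]=\mathrm E[\phi(S)(N_c/n-\pi_c)]\le\sqrt{\pi_c(1-\pi_c)\,\mathrm E[\phi(S)^2]/n}.$$
Split the left side according to whether $R_n=c$, and divide by $1-\pi_c$. □

Let $M=2j$. For any database $A$, let $A^c$ be $A$ with all records of label $c$ removed. For $\tau\ge0$, define
$$W_c(\tau;A)=\min\big\{M,\ \#\{i\in A:R_i\ne c,\ J(X_i;A-i)=c,\ G_i(c)\ge\tau\}\big\},$$
and put $\omega_c(A)=W_c(0;A)$. For a record $z$ with covariate $x$, condition (2) gives
$$W_c(\tau;A+z)\ge W_c(\tau;A)\quad\text{if $z$ has label }c,\tag{6}$$
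$$W_c(\tau;A+z)\le W_c(\tau;A)+\mathbf 1\{J(x;A)=c\}\quad\text{otherwise.}\tag{7}$$
Let $\mathcal P_c$ be the law of a record given that its label is $c$. For $z=(x,c,G)$, define
$$\sigma_c(z;A)=G(J(x;A^c)),\qquad \Phi_c(A)=\int W_c(\sigma_c(z;A);A)\,\mathcal P_c(dz).$$

**Step 1: Uncovered records force large changes.** For each $t$, with $c=R_t$, let
$$d_t=W_c(\sigma_c(Z_t;S);S)-W_c(\sigma_c(Z_t;S);S-t).$$
By (6), $d_t\ge0$. If $t\in\mathcal K$, then $b_t\ne c$. Repeated use of (2) then gives $J(X_t;S^c)=b_t$, so $\sigma_c(Z_t;S)=s_t$.

List $\mathcal K$ in nonincreasing order of score, and let $t$ occupy position $l>j$. The proof of Theorem 1 shows that $l\le2j$. Let $Q$ count the records $i\ne t$ with $b_i\ne c$ and $s_i\ge s_t$. Let $V$ and $V'$ be the untruncated counts in $W_c(s_t;S)$ and $W_c(s_t;S-t)$.

Each record listed before $t$ is counted by $Q$ or $V$, so $Q+V\ge l-1$. By (4) and because $t\in\mathcal K$, we also have $Q+V'\le j-1$. Hence
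$$d_t=\min\{2j,V\}-V'\ge l-j.$$
With $u=(|\mathcal K|-j)_+$, summing over $l$ gives
$$u^2/2\le\sum_t d_t.\tag{8}$$

**Step 2: Averaging the thresholds.** Fix $c$, and condition on all labels and on $S^c$. The $N_c$ values $\sigma_c(Z_t;S)$ with $R_t=c$ are then i.i.d. Let $\kappa_c$ be $N_c$ times the uniform distance between their empirical and true distribution functions, with $\kappa_c=0$ if $N_c=0$.

By the Dvoretzky–Kiefer–Wolfowitz inequality (Massart 1990), $\kappa_c$ exceeds $y$ with conditional probability at most $2e^{-2y^2/N_c}$. Integrating gives $\mathrm E\kappa_c^2\le\mathrm EN_c$.

The function $W_c(\cdot\,;S)$ is a sum of $\omega_c(S)$ indicators of the form $\mathbf 1\{\tau\le v\}$. Therefore
$$\sum_{t:R_t=c}W_c(\sigma_c(Z_t;S);S)\le N_c\Phi_c(S)+\omega_c(S)\kappa_c.$$
Because $\omega_c\le M$ and $\sum_c\omega_c(S)\le n$, the Cauchy–Schwarz inequality gives $\mathrm E\sum_c\omega_c(S)\kappa_c\le n\sqrt M$.

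On $\{R_n=c\}$ we have $S^c=D^c$. Given $D$ and this event, the subtracted term in $d_n$ therefore has mean $\Phi_c(D)$. By exchangeability,
$$\frac1n\,\mathrm E\sum_td_t\le\sqrt M+\sum_c\Gamma_c,\qquad \Gamma_c=\mathrm E[\nabla\Phi_c\,\mathbf 1\{R_n=c\}].\tag{9}$$

**Step 3: Bounding $\Gamma_c$.** Let $\beta_c=\Pr\{R_n\ne c,\ J(X_n;D)=c\}$. Then
$$\sum_c\beta_c\le1,\qquad\beta_c\le1-\pi_c,\qquad\mathrm E[\Phi_c(S)^2]\le M\,\mathrm E\,\omega_c(S)\le Mn\beta_c.$$
Let $X'$ be the covariate of an independent record drawn from $\mathcal P_c$. Define the event
$$E_c=\{J(X';S^c)\ne J(X';D^c)\}\subseteq\{R_n\ne c\}.$$
Outside $E_c$, that record has the same threshold $\sigma_c$ under $S$ and $D$. Thus (7) and Lemma EC.1 give
$$\Gamma_c\le\sqrt{M\rho_c\beta_c}+\rho_c\beta_c+\rho_c\,\mathrm E[\omega_c(D)\mathbf 1_{E_c}].\tag{10}$$

To bound $\Pr(E_c)$, fix $x$ and $b\ne c$, and take $\phi(A)=\mathbf 1\{J(x;A^c)=b\}$. By (2), $\nabla\phi\ge0$ when $R_n=b$, and $\nabla\phi\le0$ otherwise. Lemma EC.1 with label $b$ shows that the decision changes to $b$ with probability at most $\sqrt{\rho_b\Pr\{J(x;S^c)=b\}/n}$. It cannot change to $c$. Summing over $b$ with the Cauchy–Schwarz inequality gives
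$$\Pr(E_c)\le\Big(\frac1n\sum_{b\ne c}\rho_b\Big)^{1/2}.\tag{11}$$

**Step 4: Summing over labels.** Renumber so that label 1 is most probable, and let $\gamma=n(1-\pi_1)$. Every other label has $\pi_c\le1/2$. It follows that
$$\sum_c\rho_c\beta_c\le2,\qquad\sum_c\sqrt{\rho_c\beta_c}\le\Big(\sum_c\frac{\beta_c}{1-\pi_c}\Big)^{1/2}\le\sqrt3.$$
It remains to sum the last term of (10).

Consider first the labels $c\ne1$. Because $\sum_b\rho_b\le1/(1-\pi_1)$, inequality (11) gives $\Pr(E_c)\le\gamma^{-1/2}$. We also have $\sum_{c\ne1}\rho_c\le2\gamma/n$ and $\omega_c(D)\le\min\{M,n\}\le\sqrt{Mn}$. These labels contribute at most $2\sqrt{M\gamma/n}\le2\sqrt M$.

For label 1, we have $\sum_{b\ne1}\rho_b\le1/\rho_1$, so (11) gives $\rho_1\Pr(E_1)\le\gamma^{-1/2}$. If $\gamma\ge M$, the contribution is at most $M/\sqrt\gamma\le\sqrt M$.

If $\gamma<M$, let $N'$ count the records of $D$ whose label is not 1. Its mean and variance are at most $\gamma$, so $\mathrm E(N'-\gamma)_+\le\sqrt\gamma/2$. Also $\omega_1(D)\le\gamma+(N'-\gamma)_+$, and $N'$ is independent of $R_n$. The contribution is then at most
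$$\sqrt\gamma+\rho_1(1-\pi_1)\sqrt\gamma/2\le\tfrac32\sqrt M.$$

Substituting into (9) and using $M\ge2$,
$$\frac1n\,\mathrm E\sum_td_t\le\big(1+\sqrt3+2+\tfrac32\big)\sqrt M+2\le8\sqrt M.$$
By (8), $\mathrm Eu\le(16n\sqrt{2j})^{1/2}\le5j^{1/4}n^{1/2}$. Equation (3) completes the proof. □

### EC.2. Proof of Theorem 3

The upper bounds follow from Theorems 1 and 2. A constant classifier with continuous scores has miscoverage exactly $j/n$, which settles the second case.

For the first case, put $\eta=j/m^{2/3}\to0$. We use two decisions, and any others are never optimal and never returned. The construction is in the spirit of Talagrand's (1996) random monotone functions.

**The problem.** Let
$$\theta=m^{-1/3},\qquad\bar a=m(1-\theta),\qquad N=\lceil\sqrt\eta\,(1-\theta)^{-\bar a}\rceil.$$
A covariate has three independent parts:

- a type, which is 2 with probability $\theta$ and 1 otherwise;
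- a value $v$, uniform on $(0,1)$;
- a subset of $N$ features, each included independently with probability $\theta$.

The optimal decision equals the type. The other decision has gap $v$ at type 1 and gap $1+v$ at type 2. Labels and gaps are exact.

**The classifier.** Call a feature *seen* if some record with label 1 has it. At a type 1 covariate, return 1 if all of its features are seen. At a type 2 covariate, return 1 if all $N$ features are seen. Otherwise return 2. Records with label 2 have no effect, and records with label 1 can change decisions only to 1. Hence (2) holds.

Let $a$ count the type 1 records of $D_m$. Put $q=(1-\theta)^a$ and $\lambda=Nq$. We have $\operatorname{Var}a\le\theta^{-2}$ and $N(1-\theta)^{\bar a}\sim\sqrt\eta$, so $\log(\lambda/\sqrt\eta)$ is bounded in probability. Consequently, in probability,
$$\lambda\to0,\qquad\frac\eta\lambda\to0,\qquad q\to0,\qquad\frac am\to1,\qquad\frac{m-a}{\theta m}\to1.\tag{12}$$

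**Miscoverage at type 2.** Given the types in $D_m$, all features are seen with probability at least $1-\lambda$. In that case every type 2 record has score $1+v_i$, and a future type 2 covariate has gap $1+v$. This gap exceeds $B_j$ whenever $v$ is among the $j$ largest of these $m-a+1$ values. Type 2 therefore contributes at least
$$\theta\,\mathrm E\Big[(1-\lambda)_+\min\Big\{1,\frac j{m-a+1}\Big\}\Big]\ge(1-o(1))\frac jm,$$
by (12) and Fatou's lemma.

**Miscoverage at type 1.** Given the types, some feature is unseen with probability at least $1-e^{-\lambda}$. Suppose $a\ge1$, and condition also on a nonempty set of unseen features.

All type 2 scores are now zero. A type 1 record has a positive score, equal to $v_i$, exactly when it is the only type 1 record with some feature. Let $H$ count these records. It is at most the number of features held by exactly one type 1 record, so its conditional mean is at most
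$$y=\frac{Na\theta(1-\theta)^{a-1}}{1-q}=\frac{\lambda a\theta}{(1-\theta)(1-q)}.$$

With probability $(1-\theta)\theta$, the future covariate has type 1 and holds a specified unseen feature. Its gap is then $v$. Given $H$, this gap exceeds $B_j$ with probability $\min\{1,j/(H+1)\}\ge j/(H+j)$. By Jensen's inequality, type 1 contributes at least
$$(1-\theta)\theta\,\mathrm E\Big[\mathbf 1\{a\ge1\}(1-e^{-\lambda})\frac j{y+j}\Big].$$
By (12), $y/(\lambda\theta m)\to1$ and $j/(\lambda\theta m)=\eta/\lambda\to0$ in probability. Fatou's lemma shows that this contribution is also at least $(1-o(1))j/m$.

Adding the two contributions gives $\varepsilon_{m,j}\ge(2-o(1))j/n$. □

### EC.3. Lower Bounds for Section 5

Both constructions take $j=1$ and use clusters of covariate values numbered $\ell=1,\dots,L$. The record counts of $S$ determine whether a cluster is *quiet*, *critical*, or neither. We arrange that $K$ records are uncovered whenever the highest-numbered nonquiet cluster is critical.

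As $m\to\infty$, the relevant counts converge to independent Poisson variables with the same law in every cluster. Let $q_1>0$ and $q_2$ be the limiting probabilities of "critical" and "neither." By (3),
$$\liminf_{m\to\infty}n\,\varepsilon_{m,1}\ge K\,\frac{q_1}{q_1+q_2}\,\big[1-(1-q_1-q_2)^L\big].\tag{13}$$
It thus suffices to make $q_2/q_1$ arbitrarily small, independently of $L$, and then take $L$ large.

**Proof of the lower bound in Theorem 4.** Let $d=p-3$, and name the decisions $0,+,-,1,\dots,d$. Let $I_1,\dots,I_K$ be the subsets of $\{1,\dots,d\}$ of size $\lfloor d/2\rfloor$. Put $h_s=(K+1)^s$ and $A_\ell=2\ell h_K$.

Cluster $\ell$ consists of the values $(\ell,s)$ for $s=1,\dots,K$, each with probability $\lambda/n$. The remaining probability sits on one separate value at which all means are zero. The weight $w$ is one within a cluster and zero otherwise. The means at $(\ell,s)$ are
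$$\mu_0=0,\qquad\mu_\pm=A_\ell\pm h_s,\qquad\mu_c=\begin{cases}-1,&c\in I_s,\\A_\ell,&c\in\{1,\dots,d\}\setminus I_s.\end{cases}$$
At $(\ell,t)$, set $a_0=0$, and set $a_c=-KA_\ell$ for $c\in I_t$. For every other decision, including $+$ and $-$, set
$$a_c=-\tfrac12-\sum_{s\ne t}\mu_c(\ell,s).$$

Suppose the rule at $(\ell,t)$ uses $k'$ records from the cluster. The objective values in (5) for $+$ and $-$ then have average
$$(k'-K+1)A_\ell-\tfrac12.\tag{14}$$
A decision in $I_t$ has objective at most $(k'-K)A_\ell$, so it is never chosen. Decision 0 has gap $A_\ell+h_t$, and every other decision that can be chosen has gap at most $2h_K$. Hence the gap of decision 0 in cluster $\ell$ exceeds all scores in lower-numbered clusters and all scores arising from other decisions.

Call a cluster critical if it has exactly one record at each of its $K$ values. Call it quiet if it has at least $K$ records and is not critical.

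We claim that no record in a quiet cluster receives decision 0. With more than $K$ records, (14) is positive, which rules out decision 0. With exactly $K$ records and counts $n_1,\dots,n_K$, decision 0 requires the objectives of both $+$ and $-$ to be nonpositive. This forces $\sum_sn_sh_s=\sum_sh_s$. By uniqueness of expansions in base $K+1$, every $n_s$ equals one, so the cluster is critical. This proves the claim.

In a critical cluster, the leave-one-out objective at $(\ell,t)$ equals $-1/2$ for every decision outside $I_t\cup\{0\}$. All $K$ records therefore receive decision 0. Now delete the record at $(\ell,s)$. For each $t\ne s$ there is a decision $c\in I_s\setminus I_t$, and its objective at $(\ell,t)$ rises to $1/2$. No remaining record of the cluster receives decision 0. If all higher-numbered clusters are quiet, the deleted record is therefore uncovered, and this holds for each $s$.

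Finally,
$$q_1=e^{-K\lambda}\lambda^K,\qquad q_2=e^{-K\lambda}\sum_{k<K}\frac{(K\lambda)^k}{k!}.$$
Thus $q_2/q_1\to0$ as $\lambda\to\infty$, and (13) applies. □

**Proof of Proposition 1.** Fix a small $a>0$. Cluster $\ell$ has three covariate values:

- $10\ell$, with label 3 and probability $a/n$;
- $10\ell+1$, with label 2 and probability $a^3/n$;
- $10\ell+2$, with label 1 and a $1/L$ share of the remaining probability.

Decision 2 has gap $\ell$ at $10\ell$. Every other suboptimal decision has gap $1/2$. With probability tending to one, each value $10\ell+2$ carries at least $k$ records, and we work on that event.

Let $A$ and $B$ count the records at $10\ell$ and $10\ell+1$. For a record at $10\ell$ to receive decision 2, label 2 must beat label 1 and at least tie label 3 among $3r-1$ votes. This requires
$$A\ge1,\qquad B\ge r,\qquad A-1+2B\ge3r.\tag{15}$$
Call the cluster quiet if (15) fails, and critical if $(A,B)=(r+1,r)$.

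In a critical cluster, each record at $10\ell$ sees the votes $(r-1,r,r)$ for labels $(1,2,3)$. It receives decision 2 and has score $\ell$. After one such record is deleted, the others see $(r,r,r-1)$ and have score $1/2$. If all higher-numbered clusters are quiet, these $K=r+1$ records are therefore uncovered.

The limiting probability of a pair $(A,B)$ is $e^{-a-a^3}a^{A+3B}/(A!\,B!)$. Conditions (15) imply $A+3B\ge4r+1$, with equality only for the critical pair. Thus $q_2/q_1=O(a)$ as $a\to0$, and (13) applies. □
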